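# The Cost of Controlling Waves in High Dimension Under the Geometric Control Condition

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies how the observability constant of the wave equation depends on the space dimension $d$. This constant governs the error estimates of physics-informed neural networks for exact controllability. We consider closed manifolds and Lipschitz control weights satisfying the geometric control condition. The parameters of this condition, the Lipschitz constant, and the bounds on the curvature tensor and its derivative are independent of $d$. On locally symmetric spaces, and in any time larger than the geometric one, the constant is at most $e^{Cd}$. It is bounded independently of $d$ for waves that have no frequency comparable to $d$. On general manifolds the bound is $e^{Cd^{3/2}}$, and the exceptional frequencies lie between the orders $d$ and $d^{3/2}$. The exponential growth does occur, for suitable weights, on spheres, flat tori and cubes. It also occurs for Dirichlet boundary control of a spherical shell.

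**Keywords** Controllability of the wave equation · Geometric control condition · Curse of dimensionality · Physics-informed neural networks

**Mathematics Subject Classification** 93B05 · 93B07 · 35L05 · 58J47

## 1 Introduction

By the theorems of Rauch and Taylor [16] and of Bardos, Lebeau and Rauch [1], the wave equation is exactly controllable when every ray of geometric optics meets the control region in a fixed time. This is the geometric control condition (GCC). The size of the controls is measured by an observability constant [14]. The classical proof uses microlocal analysis and a compactness argument, and it gives no value for this constant.

Methods based on neural networks, in particular physics-informed neural networks (PINNs) [15], have made the dependence on the dimension $d$ a concrete question. García-Cervera, Kessler and Periago [3] proposed PINNs for high-dimensional controllability problems. For the wave equation they assume the GCC and estimate the error by the residuals of the network, multiplied by observability and energy constants. The first open problem in their paper asks whether such estimates escape the curse of dimensionality, since these constants depend on $d$. Later error analyses of neural methods for wave controls include [6, 10].

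Several quantitative results are known. The multiplier method gives explicit constants under assumptions stronger than the GCC [14]. On a fixed manifold, Laurent and Léautaud [11] estimate the constant in terms of the time and of lower-order terms, and Humbert, Privat and Trélat [8] relate its high-frequency part to averages along rays. Deleporte, Lagacé and Rouveyrol [2] prove a spectral inequality that is uniform over manifolds of a given dimension with bounded curvature. The closest work with explicit dimension is that of Golse and Paul [4] on the Schrödinger equation in $\mathbb R^d$. The scale $\sqrt{d\hbar}$ appears in their inequality, which covers Töplitz states and pure states with small spread in phase space. To our knowledge, the growth in $d$ of the wave constant under the GCC has not been determined.

We assume that the GCC holds with parameters independent of $d$, for a control weight with a fixed Lipschitz constant. The manifold is closed, and its curvature tensor $R$ and the derivative $\nabla R$ obey fixed bounds. Let $D=d+\|\nabla R\|^{1/2}d^{3/2}$. Thus $D=d$ on all locally symmetric spaces, such as tori, spheres, hyperbolic manifolds and their products. We prove three results.

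- Waves with no frequency between $d/N$ and $ND$, for a large constant $N$, are observed with a constant independent of $d$. Up to an arbitrarily small error, it is the constant predicted by the rays (Theorem 3.1).
- In any time larger than the geometric one, the full constant is at most $e^{CD}$ (Theorem 3.2). The bound does not involve the volume, the diameter or the injectivity radius.
- For suitable weights on spheres, tori and cubes, the constant is at least $e^{cd}$. This can happen although every short ray spends almost all its time in the control region (Theorems 4.1 and 4.2). The same growth occurs in the boundary control setting of [3] (Theorem 4.3).

Hence the GCC does not protect the error estimates from the curse of dimensionality. On locally symmetric spaces the worst growth is exactly exponential, and it is caused by frequencies of order $d$.

The lower bounds come from the spherical harmonic $x_1x_2\cdots x_d$. It concentrates on a set near which no great circle can stay. The reason is that the first excited state of the harmonic oscillator has a Wigner function that takes negative values [7]. The idea of detecting nonclassical behavior through position distributions at several times appears in [18].

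For the upper bounds we need a substitute for the pseudodifferential calculus with constants independent of $d$. We combine a wave packet transform (compare [19]) with the quadratic form of the Lichnerowicz Laplacian [13]. This form plays the role that the Casimir operator plays in [20]. The intermediate frequencies are treated by the method of Lebeau and Robbiano [12]. As in [2], we pull the metric back to tangent spaces.

The upper bounds concern distributed controls. For boundary controls only a lower bound is proved.

## 2 Problem Setup and Description of the Error Constant

Throughout, $M$ is a smooth closed Riemannian manifold of dimension $d\ge2$. The norm of a tensor is the supremum of its absolute values on unit vectors. We assume

$$\|R\|\le K,\qquad \kappa:=\|\nabla R\|\le K,\qquad\text{and set}\qquad D:=d+\sqrt\kappa\,d^{3/2}.\tag{1}$$

Up to an absolute factor, the first condition is a bound on the sectional curvatures. For functions, $\|\cdot\|$ is the $L^2$ norm and $\|\cdot\|_S$ is the $L^2$ norm on a set $S$. Inner products are linear in the first argument. We write $Q_T=M\times(0,T)$ and $A=\sqrt{-\Delta}$. The eigenvalues of $A$ are called frequencies, and $P_k$ is the projector onto the frequencies at most $k$.

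### 2.1 Wave Equation

The control region is described by a weight $a:M\to[0,1]$. We say that $a$ satisfies the *uniform GCC* with positive parameters $(\Lambda,L,\gamma)$ if

$$\operatorname{Lip}(a)\le\Lambda,\qquad \frac1L\int_0^La(\exp_xs\theta)\,ds\ge\gamma\quad\text{for all }x\in M,\ |\theta|=1.\tag{2}$$

This is the usual GCC with a safety margin. Indeed, suppose that every geodesic of length $L$ meets a set $\omega$, and let $\delta\le L$. Then $a=(1-\operatorname{dist}(\cdot,\omega)/\delta)_+$ satisfies (2) with $\Lambda=1/\delta$ and $\gamma=\delta/(2L)$.

Given $(y^0,y^1)\in H^1\times L^2$, a null control is a function $u\in L^2(Q_T)$ such that

$$y_{tt}-\Delta y=\sqrt a\,u,\qquad (y,y_t)(0)=(y^0,y^1),\qquad (y,y_t)(T)=0.\tag{3}$$

Sobolev norms are defined by powers of $1-\Delta$. A *wave* is a solution of $\varphi_{tt}=\Delta\varphi$ for which

$$\|\varphi\|_*^2:=\|\varphi(0)\|^2+\|\varphi_t(0)\|_{H^{-1}}^2$$

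is finite. The observability constant $C_o(T)$ is the best constant in

$$\|\varphi\|_*\le C_o(T)\,\|\sqrt a\,\varphi\|_{Q_T}.\tag{4}$$

By duality [14], $C_o(T)$ is the supremum, over data of norm one, of the least norm of a null control.

Expansion in eigenfunctions gives

$$\|\varphi(\cdot+t)\|_*\le C(1+|t|)\|\varphi\|_*,\qquad C_T^{-1}\|\varphi\|_*\le\|\varphi\|_{Q_T}\le C_T\|\varphi\|_*,\tag{5}$$

where $C$ is absolute and $C_T$ depends only on $T$. In the same way, the constants in the usual energy estimates depend only on $T$.

### 2.2 Generalization Error

Let $(\hat y,\hat u)$ be a trial pair, for instance given by neural networks. Its residual is

$$\mathcal E_{\rm res}=\|\hat y_{tt}-\Delta\hat y-\sqrt a\,\hat u\|_{Q_T}+\|(\hat y,\hat y_t)(0)-(y^0,y^1)\|_{H^1\times L^2}+\|(\hat y,\hat y_t)(T)\|_{H^1\times L^2}.$$

In a PINN analysis this quantity is bounded by training and quadrature errors. Null controls are not unique, and the residual vanishes for all of them. We therefore define the generalization error $\mathcal E_{\rm gener}$ as the $L^2$ distance from $\hat u$ to the set of null controls.

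**Lemma 2.1** *The best constant $C_g$ such that $\mathcal E_{\rm gener}\le C_g\,\mathcal E_{\rm res}$ for all data and all trial pairs satisfies $C_o(T)\le C_g\le C_TC_o(T)$.*

*Proof* The pair $(\hat y,\hat u)=(0,0)$ gives the lower bound. For the upper bound, let $e$ solve the wave equation backwards, with the interior residual as source and with final data $(\hat y,\hat y_t)(T)$. Then $\hat u$ is a null control for the initial data of $\hat y-e$. These differ from $(y^0,y^1)$ by at most $C_T\mathcal E_{\rm res}$. It remains to add to $\hat u$ the null control of least norm for the difference. □

### 2.3 The Geodesic Flow

The geodesic flow $\Phi_t$ on $TM$ preserves $|v|$ and the measure $dx\,dv$. Composing $\Phi_1$ with $v\mapsto-v$, we obtain for $H\ge0$

$$\int_{TM}H(x,\exp_xv,|v|)\,dx\,dv=\int_{TM}H(\exp_xv,x,|v|)\,dx\,dv.\tag{6}$$

A function on $TM$ has a horizontal gradient $\nabla^h$ and a vertical gradient $\nabla^v$, and we write $\nabla=(\nabla^h,\nabla^v)$.

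The differential of $\Phi_t$ sends $(J(0),J'(0))$ to $(J(t),J'(t))$, where $J$ is a Jacobi field. Thus $J''=-R_vJ$, where $v$ is the velocity of the geodesic and $R_v=R(\cdot,v)v$. The operator $R_v$ is symmetric, $R_vv=0$, and $\|R_v\|\le K|v|^2$. Let $|v|\le1$, $|t|\le\max(1,L)$ and $|J(0)|+|J'(0)|\le1$. In a parallel frame, Gronwall's inequality gives

$$|J(t)|+|J'(t)|\le C,\qquad |J(t)-J(0)-tJ'(0)|\le C|v|^2,\tag{7}$$

with $C$ depending only on $K$ and $L$.

## 3 Estimates on the Observability Constant

In this section (1) and (2) are assumed. Unless otherwise stated, **constants depend only on $K,\Lambda,L,\gamma$**, including those implicit in $O(\cdot)$. We may suppose that $a$ is smooth, since it is a uniform limit of smooth weights with Lipschitz constant at most $\Lambda+1$.

### 3.1 Low Frequencies

**Lemma 3.1** *Every $f\in H^1(M)$ satisfies*

$$\int_Ma|f|^2\ge\gamma\|f\|^2-\frac Cd\,\|f\|\,\|\nabla f\|.$$

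*Proof* We may take $f$ smooth. Let $d\theta$ be the uniform probability on the unit sphere of $T_xM$, and put

$$m(s)=\int_M\int|f(x)|^2a(\exp_xs\theta)\,d\theta\,dx.$$

Then $m(0)=\int a|f|^2$. By (2), the mean of $m$ over $(0,L)$ is at least $\gamma\|f\|^2$. Since the geodesic flow preserves $dx\,d\theta$,

$$m'(s)=-\int_M\int(\theta\cdot\nabla|f|^2)\,a(\exp_xs\theta)\,d\theta\,dx.$$

For a fixed vector $e$, the function $\theta\cdot e$ is a spherical harmonic with eigenvalue $d-1$. Hence a Lipschitz function $g$ on the sphere satisfies

$$\Big|\int g\,(\theta\cdot e)\,d\theta\Big|=\frac1{d-1}\Big|\int\nabla_\theta g\cdot\nabla_\theta(\theta\cdot e)\,d\theta\Big|\le\frac{\operatorname{Lip}(g)\,|e|}{d-1}.$$

By (7), $g(\theta)=a(\exp_xs\theta)$ has Lipschitz constant at most $C$. So $|m'|\le Cd^{-1}\|f\|\|\nabla f\|$ on $(0,L)$, and the lemma follows. □

### 3.2 High Frequencies

Fix $k\ge D$, and set $h=(D/k)^{1/2}$ and $\rho=hd/D$. Then

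$$\rho\le h\le1,\qquad d/\rho=hk,\qquad\kappa\rho^3k\le h,\qquad k^{-1/2}\le h.\tag{8}$$

Choose a real radial function $G\in C_c^\infty(\mathbb R^d)$, supported in $|v|\le\rho$, with $\|G\|=1$ and $\|\nabla G\|\le2d/\rho$. It is obtained by smoothing $(\rho-|v|)_+$, whose Rayleigh quotient is $(d+1)(d+2)/(2\rho^2)$. For a function $\psi$ on $M$, define

$$U\psi(x,v)=G(v)\,\psi(\exp_xv),\qquad W\psi=\mathcal FU\psi.$$

Here $\mathcal F$ is the unitary Fourier transform in each fiber of $TM$, with dual variable $\xi$. By (6), $U$ and $W$ are isometries from $L^2(M)$ into $L^2(TM)$.

We use the Hermitian form, in general indefinite,

$$\mathcal Q(F,V)=\int_{TM}\Big(\nabla^hF\cdot\overline{\nabla^hV}+R_v\nabla^vF\cdot\overline{\nabla^vV}\Big).$$

By the antisymmetries of $R$, the second term involves only the rotation fields $v_i\partial_j-v_j\partial_i$, with coefficients that are constant on each fiber. These fields commute with $\mathcal F$. So does $\nabla^h$, because parallel transport is an isometry. Therefore

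$$\mathcal Q(F,V)=\mathcal Q(\mathcal FF,\mathcal FV).\tag{9}$$

Note that $\mathcal Q$ contains no radial derivative in the fiber. The next lemma rests on the fact that $\mathcal Q$ is also invariant under the geodesic flow, up to a term containing $\nabla R$.

**Lemma 3.2** *For $\psi\in C^\infty(M)$ and $V\in C^\infty(TM)$,*

$$\big|\langle U(-\Delta\psi),V\rangle-\mathcal Q(U\psi,V)\big|\le C\kappa\rho^3\,\|\nabla U\psi\|\,\|\nabla V\|.$$

*Proof* Put $F=U\psi$ and fix $z=(x,v)$ with $|v|\le\rho$. Let $(p(t),q(t))$ be the gradient of $F\circ\Phi_{-t}$ at $\Phi_tz$, and define $(\tilde p,\tilde q)$ in the same way from $\overline V$. For each Jacobi field, $p\cdot J+q\cdot J'$ is constant in $t$. Hence $q'=-p$ and $p'=R_vq$, and the same holds for $(\tilde p,\tilde q)$. It follows that

$$\frac d{dt}\big(p\cdot\tilde p+R_vq\cdot\tilde q\big)=(\nabla_vR)(q,v)v\cdot\tilde q.$$

By (7), for $0\le t\le1$ the right-hand side is bounded by $C\kappa\rho^3|\nabla F(z)||\nabla V(z)|$. Integrating in $t$ and $z$ gives

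$$|\mathcal Q(F,V)-\mathcal Q(F\circ\Phi_{-1},V\circ\Phi_{-1})|\le C\kappa\rho^3\|\nabla F\|\|\nabla V\|.$$

Now $F\circ\Phi_{-1}=G(v)\psi(x)$. Its vertical gradient is parallel to $v$, so $R_v$ annihilates it. Thus

$$\mathcal Q(F\circ\Phi_{-1},V\circ\Phi_{-1})=\int_M\nabla\psi\cdot\nabla\Big(\int_{T_xM}G\,\overline{V\circ\Phi_{-1}}\,dv\Big)dx=\langle U(-\Delta\psi),V\rangle.\qquad\square$$

**Lemma 3.3** *Let $k\ge D$, and let $f$ have its frequencies in $[k,k+k^{1/4}]$. Then*

$$\int_0^L\|\sqrt a\,e^{\pm itA}f\|^2dt\ge\big(\gamma L-C(D/k)^{1/2}\big)\|f\|^2.$$

*Proof* In Steps 1 and 2, $\psi$ is any function of norm one with frequencies in this interval, and $w=W\psi$.

*Step 1: A phase space identity.* By (7), the horizontal and vertical differentials of $(x,v)\mapsto\exp_xv$ are bounded for $|v|\le\rho$, and they differ by $O(\rho^2)$. With (6) and (8), this gives

$$\|\nabla U\psi\|\le Ck,\qquad\|\nabla^hw-i\xi w\|=\|\nabla^hU\psi-\nabla^vU\psi\|\le C\rho^2k+2d/\rho\le Chk.\tag{10}$$

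Consider the real function $e=|\nabla^hw|^2+R_\xi\nabla^vw\cdot\overline{\nabla^vw}$. By Plancherel's identity,

$$\int|\xi|^2|\nabla^vw|^2=\sum_{i,j}\|\partial_{v_i}(v_jU\psi)\|^2\le2d+C\rho^2k^2\le Chk^2.$$

Together with (10), this yields

$$\int\big|e-|\xi|^2|w|^2\big|\le Chk^2.\tag{11}$$

Let $b(x,\xi)=m(|\xi|)\,b_0(x,\xi/|\xi|)$ be real. Assume that $m$ is measurable with $|m|\le1$, and that $b_0$ is smooth on the unit sphere bundle with $|b_0|+|\nabla b_0|\le C$. Since $w$ and its derivatives decrease rapidly in $\xi$, the function $V=\mathcal F^{-1}(bw)$ is smooth. By (10), $\|\nabla V\|\le Ck$. Lemma 3.2, (8) and (9) give

$$\langle W(-\Delta\psi),bw\rangle=\mathcal Q(w,bw)+O(hk).$$

Expand $\mathcal Q(w,bw)$ by Leibniz's rule. The terms in which $b$ is not differentiated give $\int be$. The angular gradient of $b$ is $O(1/|\xi|)$, so its contribution is at most

$$C\|\xi w\|\,\|\nabla^vw\|=C\|\nabla^vU\psi\|\,\|vU\psi\|\le Ck\rho.$$

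The remaining term is $\int\overline w\,\nabla^hw\cdot\nabla^hb$, to which we apply (10). We obtain

$$\langle W(-\Delta\psi),bw\rangle=\int be+i\int(\xi\cdot\nabla^hb)|w|^2+O(hk).\tag{12}$$

*Step 2: Localization of $|\xi|$.* Take $b=\operatorname{sign}(|\xi|-k)$ in (12). We have $\|(\Delta+k^2)\psi\|\le3k^{5/4}\le3hk^2$. With (11) we find $\int\big||\xi|^2-k^2\big||w|^2\le Chk^2$, and so

$$\int\big||\xi|-k\big|\,|w|^2\le Chk.\tag{13}$$

*Step 3: Transport.* Let $\|f\|=1$, $\psi(t)=e^{it\Delta/(2k)}f$ and $w(t)=W\psi(t)$. Set

$$b(t,x,\xi)=\int_0^{L-t}a\big(\exp_x(s\xi/|\xi|)\big)\,ds.$$

By (7), this function is admissible in (12) for $0\le t\le L$. It satisfies

$$\partial_tb+\frac\xi{|\xi|}\cdot\nabla^hb=-a(x),\qquad b(0)\ge\gamma L,\qquad b(L)=0.$$

Since $\int be$ is real, (12) and (13) give

$$\frac d{dt}\int b|w|^2=\int\partial_tb\,|w|^2+\frac1k\operatorname{Im}\langle W(-\Delta\psi),bw\rangle=-\int a(x)|w|^2+O(h).$$

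By Plancherel's identity and (6), $\int a(x)|w|^2=\int_Ma|\psi|^2+O(\rho)$. Integration over $(0,L)$ yields

$$\int_0^L\|\sqrt a\,\psi(t)\|^2dt\ge\gamma L-Ch.$$

Finally, $A^2/(2k)=A-k/2+(A-k)^2/(2k)$. Hence $\|\psi(t)-e^{ikt/2}e^{-itA}f\|\le Lk^{-1/2}\le Lh$. This proves the lemma for one sign. The other follows by complex conjugation. □

We can now show that only one range of frequencies is sensitive to the dimension.

**Theorem 3.1** *Assume (1) and (2), and let $\varepsilon>0$. There is $N=N(K,\Lambda,L,\gamma,\varepsilon)$, independent of $d$ and $M$, such that every wave with no frequency in $(d/N,\,ND)$ satisfies*

$$\int_0^L\!\!\int_Ma|\varphi|^2\ge(\gamma-\varepsilon)\int_0^L\!\!\int_M|\varphi|^2.\tag{14}$$

*Proof* Let $N\ge2$ and $k=ND$. We first extend Lemma 3.3 to any $f$ with frequencies in $[k,\infty)$. Write $I(f)=\int_0^L\|\sqrt a\,e^{\pm itA}f\|^2dt$. Fix a real $\beta\in C_c^\infty(0,1)$ with $\|\beta\|=1$, and put

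$$\ell=(k/2)^{1/4},\qquad f_s=\ell^{-1/2}\beta\big((A-s)/\ell\big)f.$$

Then $\int\|f_s\|^2ds=\|f\|^2$. Moreover $f_s=0$ unless $s\ge k/2$, and the frequencies of $f_s$ lie in $[s,s+s^{1/4}]$. Expanding in eigenfunctions and using Plancherel's identity, we get

$$\int I(f_s)\,ds=\int I(e^{i\tau A/\ell}f)\,|\hat\beta(\tau)|^2d\tau.$$

The operator $e^{i\tau A/\ell}$ only shifts the time interval, so $|I(e^{i\tau A/\ell}f)-I(f)|\le2|\tau|\ell^{-1}\|f\|^2$. Lemma 3.3, applied to each $f_s$, now gives

$$I(f)\ge(\gamma L-CN^{-1/4})\|f\|^2.\tag{15}$$

Let $\varphi$ be as in the statement, with $\|\varphi\|_*=1$. Write $\varphi=\varphi_0+\varphi_++\varphi_-$. Here $\varphi_0=P_{d/N}\varphi$ and $\varphi_\pm=e^{\pm itA}f_\pm$, where $f_\pm$ has frequencies at least $k$ and $\|f_\pm\|\le C$. Set

$$B(\varphi,\varphi')=\int_{Q_L}(a-\gamma)\,\varphi\,\overline{\varphi'}.$$

Lemma 3.1 and (15) give $B(\varphi_0,\varphi_0)\ge-C/N$ and $B(\varphi_\pm,\varphi_\pm)\ge-CN^{-1/4}$. Next,

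$$|B(\varphi_0,\varphi_\pm)|\le\int_0^L\|\nabla((a-\gamma)\varphi_0)\|\,\|A^{-1}\varphi_\pm\|\,dt\le C\,\frac{\Lambda+d/N}{k}\le\frac CN.$$

Finally, $B(\varphi_+,\varphi_-)$ is the integral over $[0,L]$ of $\langle(a-\gamma)e^{izA}f_+,e^{-i\bar zA}f_-\rangle$. This function is holomorphic for $\operatorname{Im}z>0$, continuous up to the real axis, and bounded by $Ce^{-2k\operatorname{Im}z}$. Cauchy's theorem on the half-strip over $[0,L]$ gives $|B(\varphi_+,\varphi_-)|\le C/k$.

Altogether $B(\varphi,\varphi)\ge-CN^{-1/4}$. By (5), this implies (14) for large $N$. □

### 3.3 Intermediate Frequencies

We need a propagation of smallness estimate that is explicit in $d$. Let $X=M\times\mathbb R$, which satisfies the same curvature bounds as $M$, and for which (6) also holds. Choose $r_*=r_*(K)\le1$ such that, for every $z\in X$, the singular values of $d\exp_z$ lie in $[1/2,2]$ on the ball $B_{r_*}\subset T_zX$. Give this ball the pulled-back metric, and set

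$$r=|v|,\qquad Y=r\nabla r,\qquad S=\nabla^2(r^2/2).$$

Hessian comparison gives $\|S-I\|\le Cr^2$. We reduce $r_*$ so that $\|S-I\|\le1/4$.

Differentiate the Riccati equation $\nabla_YS=S-S^2-R_Y$ and commute the derivatives. For a unit vector $e$ this gives

$$(\nabla_Y\nabla S)(e)=\nabla_eS-\nabla_{Se}S-(\nabla_eS)S-S\nabla_eS-\nabla_e(R_Y)+[R(Y,e),S].$$

The right-hand side equals $-2\nabla_eS+O(r^2\|\nabla S\|+r)$. Gronwall's inequality for $r^2\nabla S$ along radii then yields $\|\nabla S\|\le Cr$. Taking traces,

$$|\Delta r^2|+|\nabla\Delta r^2|\le Cd.\tag{16}$$

Fix $\delta=\min\{r_*/9,\ \gamma/(4\Lambda)\}$. For $E\subset X$, let $E_s$ be the open $s$-neighborhood of $E$.

**Lemma 3.4** *Let $F$ be harmonic on $X$, and let $E\subset X$ be bounded. For every $\mu\ge d$,*

$$\|F\|_{E_{3\delta}}\le e^{C\mu}\|F\|_{E_{2\delta}}+e^{-\mu}\|F\|_{E_{9\delta}}.\tag{17}$$

*Proof* *Step 1: A Carleman estimate.* Work in one of the balls above. Let $\phi=1/r$, and let $g$ be real, smooth and supported in $\delta/3<r<8\delta$. We have $e^{\tau\phi}\Delta e^{-\tau\phi}=\mathcal P_1+\mathcal P_2$, where

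$$\mathcal P_1=\Delta+\tau^2|\nabla\phi|^2,\qquad\mathcal P_2=-2\tau\nabla\phi\cdot\nabla-\tau\Delta\phi.$$

Integration by parts gives

$$\langle\mathcal P_1g,\mathcal P_2g\rangle=\int2\tau\nabla^2\phi(\nabla g,\nabla g)+2\tau^3\nabla^2\phi(\nabla\phi,\nabla\phi)g^2+\tau g\,\nabla\Delta\phi\cdot\nabla g.$$

Here $\nabla^2\phi=r^{-3}(3\,dr\otimes dr-S)\ge-\frac54r^{-3}$ and $\nabla^2\phi(\nabla\phi,\nabla\phi)=2r^{-7}$. By (16), $|\nabla\Delta\phi|\le Cd$. Consequently,

$$\langle\mathcal P_1g,\mathcal P_2g-3\tau r^{-3}g\rangle\ge\int\tfrac12\tau r^{-3}|\nabla g|^2+\tau^3r^{-7}g^2-Cd\tau|g||\nabla g|\ge(\tau^3-Cd^2\tau)\|g\|^2.$$

The left-hand side is at most $\frac12\|(\mathcal P_1+\mathcal P_2)g\|^2+C\tau^2\|g\|^2$. Hence

$$\tau^3\|g\|^2\le\|e^{\tau\phi}\Delta(e^{-\tau\phi}g)\|^2\qquad\text{for }\tau\ge Cd,$$

and the same inequality follows for complex $g$.

*Step 2: Three balls.* Let $F_z=F\circ\exp_z$, and take $g=e^{\tau\phi}\chi F_z$. Here $\chi$ is a radial cutoff equal to $1$ for $3\delta/4\le r\le6\delta$ and supported in $\delta/2\le r\le7\delta$. We have $|\nabla\chi|\le C$ and $|\Delta\chi|\le Cd$. Caccioppoli's inequality, whose constant does not depend on the dimension, gives for $\tau\ge Cd$

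$$\|F_z\|_{B_{4\delta}}\le e^{2\tau/\delta}\|F_z\|_{B_\delta}+e^{-\tau/(12\delta)}\|F_z\|_{B_{8\delta}}.\tag{18}$$

At the cost of a factor $C^d$, the Riemannian measure may be replaced here by the Lebesgue measure of $T_zX$.

*Step 3: Integration over the centers.* By (6),

$$\int_{E_\delta}\int_{|v|<s}|F_z(v)|^2dv\,dz=\int_X|F(y)|^2\,\big|\{|v|<s:\exp_yv\in E_\delta\}\big|\,dy.$$

This is at most $|B_s|\,\|F\|^2_{E_{\delta+s}}$. If $y\in E_{3\delta}$, then $\exp_yv_0\in E$ for some $|v_0|<3\delta$, and $\exp_y$ maps the ball of radius $\delta/2$ about $v_0$ into $E_\delta$. So for $s=4\delta$ the integral is at least $|B_{\delta/2}|\,\|F\|^2_{E_{3\delta}}$.

The ratios of these Euclidean volumes are at most $C^d$. We square (18), integrate over $z\in E_\delta$, and take $\tau$ to be a large multiple of $\mu$. This proves (17). □

**Lemma 3.5** *If $k\ge d$ and $\varphi=P_k\varphi$ is a wave, then $\|\varphi\|_*\le e^{Ck}\|\sqrt a\,\varphi\|_{Q_L}$.*

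*Proof* Let $\|\varphi\|_*=1$ and $s_0=L+3$. The wave is entire in time, and $\|\varphi(z)\|\le e^{Ck}$ for $|z|\le2s_0$. The function

$$F(\cdot,s)=\varphi(is)=\cosh(sA)\varphi(0)+iA^{-1}\sinh(sA)\varphi_t(0)$$

is harmonic on $X$. Its two terms have opposite parity in $s$, so $\|F\|_{M\times(-1,1)}^2\ge2/3$.

Let $E=\{a\ge\gamma\}\times[-1,1]$. By (2), every point of $M\times[-1,1]$ is within distance $L$ of $E$, and $a\ge\gamma/2$ on $E_{2\delta}$. Apply (17) to $E$ and to $E_{j\delta}$ for $1\le j\le\lceil L/\delta\rceil$. Two inequalities of this form can be composed: use the outer one with $2\mu$ and the inner one with $(2C+2)\mu$. The number of steps is independent of $d$. Hence, for all $\mu\ge d$,

$$\|F\|_{M\times(-1,1)}\le e^{C\mu}\|\sqrt aF\|_{M\times(-2,2)}+e^{-\mu}\|F\|_{M\times(-s_0,s_0)}.$$

Taking $\mu$ to be a large multiple of $k$, we obtain $\sup_{|z|\le2}\|\sqrt a\,\varphi(z)\|\ge e^{-Ck}$.

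Now apply the two-constants theorem to the $L^2(M)$-valued function $\int_0^z\sqrt a\,\varphi$ in the slit disc $\{|z|<2s_0\}\setminus[0,L]$. Together with Cauchy's estimate, it gives $\vartheta=\vartheta(L)\in(0,1)$ such that

$$\sup_{|z|\le2}\|\sqrt a\,\varphi(z)\|\le e^{Ck}\|\sqrt a\,\varphi\|_{Q_L}^{\vartheta}.$$

The lemma follows. □

The last step is a quantitative form of the compactness–uniqueness argument of [1]. It uses powers of a time-averaging operator of the kind introduced by Haraux [5].

**Theorem 3.2** *Assume (1) and (2), and let $T>L$. There is $C=C(K,\Lambda,L,\gamma,T)$, independent of $d$ and $M$, such that*

$$C_o(T)\le e^{CD}.$$

*In particular, $C_o(T)\le e^{Cd}$ if $M$ is locally symmetric.*

*Proof* Constants may now depend on $T$. Apply Theorem 3.1 with $\varepsilon=\gamma/2$, and put $k_0=ND$. Using it for $(1-P_{k_0})\varphi$, together with (5), we see that every wave satisfies

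$$\|\varphi\|_*\le C\|\sqrt a\,\varphi\|_{Q_L}+C\|P_{k_0}\varphi\|_*.\tag{19}$$

Let $\eta=(T-L)/2$ and $\mathcal O=\|\sqrt a\,\varphi\|_{M\times(-\eta,L+\eta)}$. By (5), it suffices to prove $\|\varphi\|_*\le e^{CD}\mathcal O$. For an integer $n\ge\eta k_0$, set

$$q(\lambda)=1-\frac{\sin(\eta\lambda/n)}{\eta\lambda/n},\qquad\text{so that}\qquad q(A)\varphi(t)=\varphi(t)-\frac n{2\eta}\int_{-\eta/n}^{\eta/n}\varphi(t+s)\,ds.$$

The wave $q(A)^n\varphi$ is the convolution in time of $\varphi$ with a measure supported in $[-\eta,\eta]$, of total variation at most $2^n$. Thus $\|\sqrt a\,q(A)^n\varphi\|_{Q_L}\le2^n\mathcal O$.

Moreover $0\le q(\lambda)\le\eta\lambda/n$ for $\lambda\ge0$, and $q(\lambda)\ge1/2$ for $\lambda\ge k_1:=2n/\eta$. Applying (19) to $q(A)^n\varphi$ gives

$$2^{-n}\|(1-P_{k_1})\varphi\|_*\le C2^n\mathcal O+C(\eta k_0/n)^n\|\varphi\|_*.$$

Since $k_1\ge d$, Lemma 3.5 applies to $P_{k_1}\varphi$ and gives

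$$\|\varphi\|_*\le e^{Ck_1}\big(\mathcal O+\|(1-P_{k_1})\varphi\|_*\big).$$

Combining the two inequalities, we find $C_1$ independent of $n$ such that

$$\|\varphi\|_*\le C_1^n\,\mathcal O+(C_1k_0/n)^n\|\varphi\|_*.$$

Choose $n=\lceil\max(2C_1,\eta)k_0\rceil$. The last term is then absorbed, and $n\le CD$. □

Lemma 2.1 gives the corresponding error estimate.

**Corollary 3.1** *Under the assumptions of Theorem 3.2, every trial pair satisfies $\mathcal E_{\rm gener}\le e^{CD}\,\mathcal E_{\rm res}$.*

### 3.4 Extension to Cubes

Consider distributed control on a unit cube with homogeneous Dirichlet conditions. Extend waves by odd reflection, and the weight by even reflection, to the torus $\mathbb R^d/(2\mathbb Z)^d$. All norms of waves are multiplied by the same factor, and geodesics of the torus correspond to billiard rays of the cube. Thus, if (2) holds along billiard rays, Theorems 3.1 and 3.2 and Corollary 3.1 hold on the cube with $D=d$.

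## 4 Exponential Lower Bounds

In this section we give three examples in which the exponential loss occurs. The constants $c,C>0$ may depend on the fixed parameters of each example, but never on the dimension. No attempt is made to optimize them.

All three examples use the spherical harmonic

$$Y_n(\theta)=c_n\,\theta_1\theta_2\cdots\theta_n,\qquad\theta\in\mathbb S^{n-1},\qquad\|Y_n\|=1,$$

whose eigenvalue is $2n(n-1)$. Let $q_1,\dots,q_n$ be independent random variables with law

$$d\nu(s)=(2\pi)^{-1/2}s^2e^{-s^2/2}\,ds.$$

Polar coordinates show that $q/|q|$ has law $\mathbb P_n:=Y_n^2\,d\theta$, where $d\theta$ now denotes surface measure. We record that

$$\int|s|\,d\nu=\sqrt{8/\pi},\qquad\int s^2d\nu=3,\qquad\int e^{i\zeta s}d\nu=(1-\zeta^2)e^{-\zeta^2/2}.\tag{20}$$

### 4.1 Example 1: The Sphere

Fix a sequence of $1$-Lipschitz functions $g_m:\mathbb R\to[-1,1]$ whose integrals determine probability measures. For $\theta\in\mathbb R^n$, set

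$$H_n(\theta)=\sum_{m\ge1}2^{-m}\Big|\frac1n\sum_{j=1}^ng_m(\sqrt{3n}\,\theta_j)-\int g_m\,d\nu\Big|.$$

By the Cauchy–Schwarz inequality, $H_n$ is $\sqrt3$-Lipschitz.

**Lemma 4.1**

(i) *For every $\delta>0$ there are $c,C>0$ such that $\mathbb P_n(H_n>\delta)\le Ce^{-cn}$ for all $n$.*

(ii) *For every $\eta>0$ there is $\delta>0$ such that, for all $n\ge2$, each great circle of $\mathbb S^{n-1}$ meets $\{H_n\le2\delta\}$ in a set of length at most $\eta$.*

*Proof* (i) We have

$$H_n(q/|q|)\le H_n(q/\sqrt{3n})+\big||q|/\sqrt n-\sqrt3\big|.$$

Discard a tail of the series that is smaller than $\delta/2$. Then apply Chernoff's bound to the averages of $q_j^2$ and of the finitely many remaining $g_m(q_j)$.

(ii) Suppose the statement fails for some $\eta$. Then there are $\delta_l\to0$, dimensions $n_l$, and orthonormal pairs $x^l,v^l\in\mathbb R^{n_l}$ such that

$$I_l=\{t\in[0,2\pi]:H_{n_l}(x^l\cos t+v^l\sin t)\le2\delta_l\}$$

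has measure greater than $\eta$. Let $\Pi_l$ be the empirical measure of the $n_l$ points $\sqrt{3n_l}\,(x_j^l,v_j^l)\in\mathbb R^2$. Its second moment is $6$. After passing to a subsequence, $\Pi_l$ converges weakly to a probability measure $\Pi$.

The set $I=\limsup I_l$ has measure at least $\eta$. For $t\in I$, the image of $\Pi$ under $z\mapsto z_1\cos t+z_2\sin t$ gives each $g_m$ the same integral as $\nu$ does. This image is therefore $\nu$.

Using two independent directions in $I$, we see that $\Pi$ has exponential moments of all orders. Its characteristic function $\widehat\Pi$ is thus real analytic. By (20),

$$\widehat\Pi(s\cos t,s\sin t)=(1-s^2)e^{-s^2/2}$$

for all $s$ and all $t\in I$. By analyticity in $t$, this holds for every $t$. Fourier inversion shows that $\Pi$ has the density

$$\frac1{2\pi}\,(|z|^2-1)\,e^{-|z|^2/2}.$$

This is negative for $|z|<1$, a contradiction. □

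**Theorem 4.1** *Let $L>0$ and $0<\gamma<1$. There are $\Lambda,c,d_0>0$ with the following property. For every $d\ge d_0$ there is a weight on the unit sphere $\mathbb S^d$ that satisfies the uniform GCC with parameters $(\Lambda,L,\gamma)$ and for which*

$$C_o(T)\ge T^{-1/2}e^{cd}\qquad\text{for all }T>0.$$

*Proof* Take $\delta$ from Lemma 4.1(ii) with $\eta=(1-\gamma)L/\lceil L/2\pi\rceil$, and set

$$a=\min\{1,(H_{d+1}/\delta-1)_+\}.$$

This weight is $(\sqrt3/\delta)$-Lipschitz and equals $1$ where $H_{d+1}\ge2\delta$. Hence it satisfies (2).

Let $k=\sqrt{2d(d+1)}$ and $\varphi=\cos(kt)Y_{d+1}$. Then $\|\varphi\|_*=1$. By Lemma 4.1(i),

$$\|\sqrt a\,\varphi\|_{Q_T}^2\le T\,\mathbb P_{d+1}(H_{d+1}>\delta)\le CTe^{-cd}.\qquad\square$$

**Remark 4.1** This wave has frequency asymptotic to $\sqrt2\,d$. So, on locally symmetric spaces, both endpoints of the interval in Theorem 3.1 have the optimal order in $d$.

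### 4.2 Example 2: The Torus and the Cube

The loss also occurs without curvature.

**Theorem 4.2** *Let $L,T>0$ and $0<\gamma<1$. There are $\Lambda,c,d_0>0$ with the following property. For every $d\ge d_0$ there is a weight on $\mathbb R^d/\mathbb Z^d$ that satisfies the uniform GCC with parameters $(\Lambda,L,\gamma)$ and for which $C_o(T)\ge e^{cd}$. The same holds on the unit cube, in the setting of Sect. 3.4.*

*Proof* *Step 1: The weight.* Put

$$\eta=\frac{(1-\gamma)L}{2L+1},\qquad\sigma=\frac\eta{16},\qquad b=\max\{8,T^2/\sigma\}.$$

Take $\delta$ from Lemma 4.1(ii), applied with $\eta/(8b)$. For $j=1,2$, let

$$Z_j=\big\{x\in\mathbb R^d:\ \big||x|-b\big|\le j\sigma,\quad|x|_\infty\le j/8,\quad H_d(x/|x|)\le j\delta\big\}.$$

There is $\delta'>0$, independent of $d$, such that $Z_2$ contains the $\delta'$-neighborhood of $Z_1$. Define

$$a(x)=\min\{1,\operatorname{dist}(x,Z_1+\mathbb Z^d)/\delta'\}.$$

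We claim that a straight line spends time at most $\eta$ in $Z_2$. Let $p$ be its distance to the origin. If $p\le b/2$, its radial speed in the shell $||x|-b|\le2\sigma$ is at least $1/2$. It therefore stays there for a time at most $16\sigma=\eta$. If $p>b/2$, its radial projection runs once through half a great circle, with angular speed $p/|x|^2\ge1/(8b)$ in the shell. The claim then follows from the choice of $\delta$.

The translates of $Z_2$ are at mutual distance at least $1/2$, so a segment of length $L$ meets at most $2L+1$ of them. Since $a=1$ outside these translates, (2) holds with $\Lambda=1/\delta'$.

*Step 2: A wave in $\mathbb R^d$.* We use a complex shift in time, as in [17]. Let $m=(3d-1)/2$ and

$$\psi(x,t)=c_d'\,x_1\cdots x_d\,\big(|x|^2+(b+it)^2\big)^{-m}.$$

The base of the power never lies in $(-\infty,0]$. On functions $x_1\cdots x_d\,f(|x|)$, the Laplacian acts on $f$ as the radial Laplacian of $\mathbb R^{3d}$. Since $(r^2+s^2)^{-m}$ is harmonic away from the origin of $\mathbb R^{3d+1}$, the function $\psi$ solves the wave equation.

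We have $|r^2+(b+it)^2|^2=(r^2-b^2-t^2)^2+4b^2r^2$. For a suitable $c_d'$, it follows that

$$|\psi|^2dx=\Big[1+\Big(\frac{r^2-b^2-t^2}{2br}\Big)^2\Big]^{-m}dr\,d\mathbb P_d(\theta).\tag{21}$$

For $0\le t\le T$, the number $b_t=\sqrt{b^2+t^2}$ lies in $[b,b+\sigma/2]$. The fraction in (21) has modulus at least $|r-b_t|/(2b)$. So the radial measure has total mass at most $C$, and mass at most $Ce^{-cd}$ on $|r-b|>\sigma$. For $t=0$ and $r\ge b$ the fraction is at most $(r-b)/b$, which gives $\|\psi(0)\|^2\ge cd^{-1/2}$.

For the angular variable,

$$\mathbb P_d\Big(|\theta|_\infty>\frac1{8(b+1)}\Big)\le\operatorname{Prob}\big(|q|<\sqrt d\big)+d\operatorname{Prob}\Big(|q_1|>\frac{\sqrt d}{8(b+1)}\Big)\le Ce^{-cd}.$$

With Lemma 4.1(i), we conclude that

$$\|\psi(t)\|_{\mathbb R^d\setminus Z_1}\le Ce^{-cd},\qquad0\le t\le T.\tag{22}$$

*Step 3: Cutoff.* Let $\chi(x)=\prod_j\chi_0(x_j)$, where $\chi_0\in C_c^\infty(-1/2,1/2)$ takes values in $[0,1]$ and equals $1$ on $[-1/4,1/4]$. Then $|\nabla\chi|+|\Delta\chi|\le Cd$, and

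$$(\partial_t^2-\Delta)(\chi\psi)=-2\operatorname{div}(\psi\nabla\chi)+\psi\Delta\chi.$$

By (22), the right-hand side is $O(e^{-cd})$ in $H^{-1}$. Let $\varphi$ be the wave on the torus with the same Cauchy data as $\chi\psi$. Duhamel's formula gives $\|\varphi(t)-\chi\psi(t)\|\le Ce^{-cd}$ on $[0,T]$.

Since $a=0$ on $Z_1$, we get $\|\sqrt a\,\varphi\|_{Q_T}\le Ce^{-cd}$. On the other hand, $\|\varphi\|_*\ge cd^{-1/4}$ for large $d$. This proves the statement for the torus.

On the cube $(-1/2,1/2)^d$ we use the same $a$ and $\chi\psi$. Unfolding a billiard ray replaces the translates of $Z_2$ by reflected copies, and the argument is unchanged. □

Theorems 3.2 and 4.2 together determine the worst growth.

**Corollary 4.1** *Fix $K\ge0$, $T>L>0$ and $0<\gamma<1$, and let $\Lambda$ be sufficiently large. Let $C_o^{\max}(d)$ be the supremum of $C_o(T)$ over all closed locally symmetric spaces of dimension $d$ with $\|R\|\le K$ and all weights satisfying (2). There are $c,C>0$ such that, for all large $d$,*

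$$e^{cd}\le C_o^{\max}(d)\le e^{Cd}.$$

*The same holds for the error constant $C_g$ of Lemma 2.1.*

### 4.3 Example 3: Dirichlet Boundary Control

We now turn to the system considered in [3]:

$$y_{tt}=\Delta y\ \text{ in }\Omega\times(0,T),\qquad y=0\ \text{ on }\Gamma_D\times(0,T),\qquad y=u\ \text{ on }\Gamma_C\times(0,T).\tag{23}$$

Let $r_0=\cos(1/200)$ and $|x|_1=\sum_j|x_j|$. We take

$$\Omega=\{x\in\mathbb R^d:r_0<|x|<1\},\qquad\Gamma_D=\{|x|=1,\ |x|_1\ge0.92\sqrt d\},\qquad\Gamma_C=\partial\Omega\setminus\Gamma_D.$$

For the uniform measure on the sphere, $|x|_1/\sqrt d$ concentrates at $\sqrt{2/\pi}<0.8$. Thus the control acts on all but an exponentially small fraction of the boundary.

**Theorem 4.3** *For every $d\ge2$, each generalized ray of length $13$ either hits the inner sphere transversally or meets the outer sphere at distance at least $1/100$ from $\Gamma_D$. In particular, the GCC of [1] holds for $T>13$.*

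*Nevertheless, there are absolute constants $c,d_0>0$ with the following property. For $d\ge d_0$ there is a Dirichlet eigenfunction $\Psi$ with $\|\Psi\|=1$ such that, for every $T>0$, each control that steers (23) from $(\Psi,0)$ to rest in time $T$ satisfies*

$$\|u\|_{\Gamma_C\times(0,T)}\ge T^{-1/2}e^{cd}.$$

*Proof* *Step 1: Rays.* The function $\ell(\theta)=|\theta|_1/\sqrt d$ is $1$-Lipschitz. Its mean on a great circle $x\cos t+v\sin t$ is

$$\frac2{\pi\sqrt d}\sum_j\sqrt{x_j^2+v_j^2}\le\frac{2\sqrt2}\pi<0.901.\tag{24}$$

A generalized ray is either a broken line or a great circle gliding on the outer sphere. It lies in a plane through the origin, and its angular momentum $p=|x\wedge\dot x|$ is constant. If $p<1/2$, it hits the inner sphere transversally within time $2$.

If $p\ge1/2$, its angular speed is at least $1/2$. In time $13$ it therefore sweeps an angle greater than $2\pi+1/100$. Consecutive contacts with the outer sphere are separated by an angle at most $2\arccos r_0=1/100$. By (24), one of them has $\ell<0.91$, and so it is at distance at least $1/100$ from $\Gamma_D$. Contacts with the outer sphere are never diffractive. This proves the first assertion.

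*Step 2: The eigenfunction.* We use a whispering gallery mode, in the sense of [9], with angular part $Y_d$. By (20) and Chernoff's bound, $\ell(q/|q|)$ concentrates exponentially at $\sqrt{8/(3\pi)}>0.921$. Hence

$$\mathbb P_d(\ell<0.92)\le Ce^{-cd}.\tag{25}$$

Let $\Psi=r^{-(d-1)/2}g(r)Y_d(\theta)$, where $g\ge0$ is the normalized first Dirichlet eigenfunction of

$$-g''+\beta^2r^{-2}g=k^2g\quad\text{on }(r_0,1),\qquad\beta^2=\tfrac14(3d-1)(3d-3).$$

Then $-\Delta\Psi=k^2\Psi$, $\|\Psi\|=1$ and $k\ge\beta\ge1$.

Fix $r_0<r_1<r_2<1$. A test function supported in $(r_2,1)$ gives $k^2\le\beta^2r_2^{-2}+C$. Thus, for large $d$, we have $g''\ge c_0^2d^2g$ on $(r_0,r_1)$ with a fixed $c_0>0$. On this interval it follows that

$$g(r)\ge g'(r_0)\,\frac{\sinh(c_0d(r-r_0))}{c_0d}.$$

Since $\|g\|=1$, we get $0\le g'(r_0)\le Ce^{-cd}$. Also $g'$ vanishes somewhere, so $|g'(1)|\le\int|g''|\le Cd^2$. By (25), the normal derivative satisfies

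$$\|\partial_{\mathbf n}\Psi\|_{\Gamma_C}^2=g'(r_0)^2+g'(1)^2\,\mathbb P_d(\ell<0.92)\le Ce^{-cd}.$$

*Step 3: The cost.* For a controlled solution, $\alpha(t)=\int_\Omega y\Psi$ satisfies

$$\alpha''+k^2\alpha=-\int_{\Gamma_C}u\,\partial_{\mathbf n}\Psi.$$

The pair $(\alpha,\alpha'/k)$ passes from $(1,0)$ to $(0,0)$. Variation of constants gives

$$1\le k^{-1}\sqrt T\,\|u\|_{\Gamma_C\times(0,T)}\,\|\partial_{\mathbf n}\Psi\|_{\Gamma_C},$$

and the theorem follows. □

**Remark 4.2** Take the datum $(\varepsilon\Psi,0)$ and the zero network. All the residuals used in [3] vanish, except that of the initial position, whose $L^2$ norm is $\varepsilon$. Yet the trace of the network is at distance at least $\varepsilon T^{-1/2}e^{cd}$ from every exact control. On these domains, therefore, any bound of the control error by the $L^2$ residuals, with a constant independent of the data, has a constant at least $T^{-1/2}e^{cd}$.

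## 5 Conclusions

Under the uniform GCC, the cost of controlling waves can grow exponentially with the dimension. The same is then true of the constant in residual-based error estimates. This answers the question raised in [3] in the negative when the GCC is the only geometric assumption.

On closed locally symmetric spaces with bounded curvature, and on cubes, the exponential rate is also an upper bound for distributed controls. Waves whose frequencies are much smaller or much larger than $d$ are observed at least as well as the rays predict, up to an arbitrarily small error. At frequencies of order $d$, a wave can remain concentrated in a set that every ray leaves almost at once.

Several questions remain open.

- When $\nabla R\ne0$, the worst value of $\log C_o$ has been placed only between the orders $d$ and $d^{3/2}$. We do not know whether the second term in $D$ is necessary.
- For boundary controls, upper bounds analogous to Theorems 3.1 and 3.2 would require a treatment of glancing rays that is uniform in $d$.
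- The weight in Theorem 4.2 depends on $T$, unlike the one in Theorem 4.1. On flat tori, it is not known whether a sufficiently long time, depending only on $(\Lambda,L,\gamma)$, restores a bound independent of $d$.
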